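# The Rewiring Cost of Secure Two-Layer Equilibrium Networks Depends on the Parity of the Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Chen, Touati and Zhu, two operators build in turn a two-layer network that must survive the removal of $k$ links. We ask how many links must change when one of the $n$ agents leaves, if the equilibrium is selected from the current set of agents and a fixed random seed, with no memory. We fix $k$ and assume that the layers have comparable sizes. We also assume that cross links cost the leader at least as much as internal links, and cost the follower a fixed factor more. The answer is then $\Theta(\log(2+n/(1+\sigma)))$ for an explicit slack $\sigma$ that depends on the parity of $k$. The upper bound holds in expectation for each departure between instances in which a secure network is built. The lower bound holds for every selection rule at some nearby instance, provided that the pool of potential agents is large enough and nearby sizes also yield secure networks. For equal layers, an even $k$ always costs $\Theta(\log n)$ links. An odd $k$ costs $\Theta(1)$ when a constant fraction of the links are internal, and $\Theta(\log n)$ when the leader builds nothing.

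## I. Introduction

An infrastructure supported by the Internet of Things often has two layers with different owners, such as a fleet of aerial vehicles and a fleet of ground vehicles. Chen, Touati and Zhu [1] model its design as a three-stage game. A leader builds links, a follower adds more, and an attacker then removes up to $k$ of them. For odd $k$ and layers of equal odd size, they construct a subgame perfect equilibrium (SPE) network from Hamiltonian cycles.

Agents join and leave such networks. An example in [1] suggests that the construction is scalable, in that the new equilibrium differs from the old one in few links. This raises a question about the game itself. *Can one choose an equilibrium for every set of agents so that any single departure changes only a bounded number of links?* Each agent could then compute its links from the list of agents present, with no record of past events.

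The restriction to odd $k$ in [1] looks like a convenience, but for this question it is essential. When $k$ is even, an economical network has odd degrees. We show that the handshake lemma then causes an obstruction at each of logarithmically many scales, and that the costs of these obstructions add up.

Under the assumptions of Section III, our contributions are the following.

1. We determine the link counts of every secure equilibrium network up to an additive constant (Lemma 2).
2. We prove a logarithmic lower bound on the sensitivity of any family of nearly regular graphs that are of odd degree or bipartite (Proposition 1).
3. We give a randomized rule that outputs exact equilibria and matches the lower bound up to a constant factor, for each fixed $k$ (Theorem 1).
4. We make the rule deterministic when each layer has a number of internal links proportional to the pool size (Proposition 2).

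### A. Organization of the Paper

Section II reviews earlier work, and Section III defines the problem. Section IV states the main theorem and proves the lower bound. Section V gives the construction. Section VI works through examples, and Section VII concludes.

## II. Related Work

Harary [2] found the smallest networks of a given connectivity. Nash-Williams' detachment theorem [3] gives highly edge-connected multigraphs with prescribed numbers of links between classes of nodes, and we use it in Lemma 1. Networks with changing membership have been maintained through Hamiltonian cycles [4], self-healing [5] and online augmentation [6]. Those methods update the previous network, and they need not respect the link counts of an equilibrium.

Dependence on the current set alone is known as history independence [7]. The closest results concern assignments. Berger, Kuszmaul, Polak, Tidor and Wein [8] assign workers to tasks without memory, with logarithmic expected and polylogarithmic worst-case switching cost. Our Lemma 4 and its deterministic version adapt their idea of following a single discrepancy through a greedy process. Kuszmaul [9] proves an $\widetilde\Omega(\log(1/\varepsilon))$ lower bound for history-independent allocation with slack $\varepsilon$.

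Assignments are bipartite, so those lower bounds do not apply to a network that is free to use internal links, and they show no dependence on parity. Our inequality covers the parity obstruction as well as the bipartite one, and it loses no lower-order factor. It uses standard facts on Fourier expansions and random restrictions [10]. Its rounding step was suggested by the Friedgut–Kalai–Naor theorem [11], although that theorem is not needed. We know of no earlier treatment of the rewiring cost of this game beyond the example in [1].

## III. Model and Problem Formulation

Fix $k\ge1$ and put $r=k+1$. A network is a simple graph, and it is *secure* if it is $r$-edge-connected. The layers have $n_1$ and $n_2$ agents, and $n=n_1+n_2$.

The leader builds $a$ links inside layer 1 at unit cost $c_1$, and $y$ cross links at unit cost $c_{1,2}$. The follower then builds $b$ links inside layer 2 at unit cost $c_2$, and $z$ cross links at unit cost $c_{2,1}$. We write $w=y+z$ and call $(a,b,w)$ the *counts* of the network. All costs are positive, and we assume
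$$\beta:=c_{1,2}/c_1\ge1,\qquad \gamma:=c_{2,1}/c_2>1 .$$

Each operator values security at 1. Call $(n_1,n_2)$ *viable* if some secure network costs each operator less than 1. For viable sizes, the SPE outcomes are as follows [1, Lemma 4]. The leader chooses a cheapest link set that the follower can complete to a secure network at cost less than 1. The follower chooses a cheapest completion, and no attack occurs. We call any resulting network an *equilibrium network*.

Agents have distinct, ordered names and come from disjoint finite pools $U_1,U_2$. A *roster* is a set $S\subseteq U_1\cup U_2$, with sizes $n_i=|S\cap U_i|$. Fix $\Lambda>1$. A roster, or its pair of sizes, is *admissible* if the sizes are viable, $1/\Lambda\le n_1/n_2\le\Lambda$, and $n_1,n_2\ge n_0$.

The large constant $n_0$ and all implied constants depend only on $k,\gamma,\Lambda$. In particular, they do not depend on the scale of the costs or on the pools.

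**Definition 1 (Design Rule and Rewiring Cost).** A *design rule* assigns an equilibrium network $G(S)$ to each admissible roster $S$. It may use a random seed, drawn once and shared by all rosters. If $v\in S$ and both $S$ and $S-v$ are admissible, its *rewiring cost* is
$$R(S,v)=\mathbb E\,|G(S)\,\triangle\,G(S-v)|,$$
where networks are identified with their sets of links.

We write $d(Z)$ for the number of links leaving a node set $Z$, and $u^+=\max(u,0)$.

## IV. SPE Analysis and Analytical Results

### A. The Rewiring Cost of the Equilibria

Put $P=rn_1$, $Q=rn_2$ and $B=1/c_2$, and define
$$\zeta=\min\Big\{\frac{2B-Q}{2\gamma-1},\frac B\gamma\Big\},\qquad w^*=\max\{Q-2B,\ \min\{P,\zeta\}\}.$$
Then $0\le w^*\le\max(P,Q)$. The *slack* is
$$\sigma=\begin{cases}(w^*-P)^++(w^*-Q)^+ & \text{if $k$ is even},\\[2pt] |w^*-P|+|w^*-Q| & \text{if $k$ is odd}.\end{cases}$$
Both $w^*$ and $\sigma$ change by $O(1)$ when one agent leaves. Finally, let
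$$L(n_1,n_2)=\ln\Big(2+\frac{n}{1+\sigma}\Big).$$

**Theorem 1.**

1. There is a design rule with $R(S,v)=O(L(n_1,n_2))$ whenever $S$ and $S-v$ are admissible, where $n_1,n_2$ are the sizes of $S$.
2. Suppose that $|U_1|\ge2n_1$, that $|U_2|\ge n_2$, and that every pair $(n_1',n_2)$ with $|n_1'-n_1|\le n^{2/3}$ is admissible. Then every design rule has $R(S,v)=\Omega(L(n_1,n_2))$ for some $S$ and $S-v$ with sizes in this window.

Across the window, $\sigma$ varies by $O(n^{2/3})$, so $L$ varies by at most a constant factor. The two bounds therefore match.

### B. Backward Induction

We first show that, in our range, the counts alone decide whether a secure network exists. We use the following case of Nash-Williams' theorem [3].

*Let $r\ge2$, and let $H$ be an $r$-edge-connected multigraph with at least two vertices, with loops allowed. Write the degree of each vertex as a sum of at least three integers, each at least $r$. Then the vertices can be split into vertices of these degrees, by distributing the edge ends, so that the resulting multigraph is $r$-edge-connected.*

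**Lemma 1.** Let $\Delta\ge r$ be an integer, and let $m_1,m_2>1+\Delta+\Delta^2$. Suppose that the nonnegative integers $a,b,w$ satisfy
$$w\ge r,\qquad rm_1\le2a+w\le\Delta m_1,\qquad rm_2\le 2b+w\le\Delta m_2 .$$
Then some secure network with layer sizes $m_1,m_2$ has counts $(a,b,w)$.

*Proof.* Apply the theorem to two vertices joined by $w$ edges and carrying $a$ and $b$ loops. This gives an $r$-edge-connected multigraph with the required sizes and counts and with degrees at most $\Delta$. Among such multigraphs, choose one with the most adjacent pairs of distinct vertices.

Suppose that $uv$ is a loop or one of several parallel edges. Choose $u'$ in the layer of $u$, at distance at least 3 from $u$. For any neighbor $v'\ne u'$ of $u'$, replacing $uv,u'v'$ by $uv',u'v$ preserves degrees and counts and increases the number of adjacent pairs. It must therefore create a cut smaller than $r$. So there is a set $Z$ with $u,v'\in Z$, with $v,u'\notin Z$, and with $d(Z)\le r+1$. In particular, $uv$ is not a loop.

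Call $Z$ *dangerous* if $u\in Z$, $v,u'\notin Z$ and $d(Z)\le r+1$. If two dangerous sets $Z,Z'$ were incomparable, the two parallel edges $uv$ would give
$$2r+2\ge d(Z)+d(Z')\ge d(Z\setminus Z')+d(Z'\setminus Z)+4\ge2r+4 .$$
Hence the dangerous sets form a chain. The largest one, $Z$, contains every neighbor $v'\neq u'$ of $u'$. Then $d(Z+u')=d(Z)-d(\{u'\})\le1$ although $v\notin Z+u'$, a contradiction. ∎

A *plan* is a nonnegative integer vector $(a,y,z,b)$ such that
$$w=y+z\ge r,\qquad 2a+w\ge P,\qquad 2b+w\ge Q,\qquad b+\gamma z<B .$$
Every secure network that costs the follower less than 1 gives a plan. Conversely, any plan can be decreased coordinatewise to a plan with
$$w\le\max(P,Q),\qquad a=a(w):=\Big\lceil\frac{(P-w)^+}2\Big\rceil,\qquad b=b(w):=\Big\lceil\frac{(Q-w)^+}2\Big\rceil. \tag{1}$$
For admissible sizes, Lemma 1 with $\Delta=\lceil\Lambda r\rceil+1$ realizes every plan satisfying (1).

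Call a plan *optimal* if it minimizes $a+\beta y$ and, when this minimum is zero, also minimizes $b+\gamma z$ subject to $a=y=0$. For admissible sizes we obtain two facts.

- Every equilibrium network has an optimal plan.
- A plan that minimizes $(a+\beta y,\ b+\gamma z)$ lexicographically is optimal and satisfies (1). Every secure network with its counts is an equilibrium network.

**Lemma 2.** For admissible sizes, every optimal plan satisfies
$$w=w^*+O(1),\qquad 2a=(P-w^*)^++O(1),\qquad 2b=(Q-w^*)^++O(1).$$

*Proof.* The function $\kappa(u)=(Q-u)^+/2+\gamma u$ increases with slope at least $1/2$, and $\kappa(\zeta)=B$.

Suppose first that $a=y=0$, so that $z\ge P$. If $z>P$, then $(0,0,z-1,b+1)$ is a plan that is cheaper for the follower. Thus $z=P$ and $b=b(P)$. Now $\kappa(P)<B$ gives $\zeta>P$, and hence $w^*=P$, as required.

Suppose next that $a+y>0$. Every optimal plan then satisfies
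$$b+\gamma z\ge B-2\gamma. \tag{2}$$
Otherwise the follower could take over a cross link of the leader, or replace an internal link of the leader by two cross links. Optimality gives $a=a(w)$. Applying (2) with $b(w)$ in place of $b$ gives $b=b(w)+O(1)$. It remains to estimate $w$.

Put $j=\lceil2\gamma/(\gamma-1)\rceil$ and $K=j+r$. If $y,z\ge K$, then $(a+j,y-j,z-j,b+j)$ is an optimal plan that violates (2). Two cases remain.

*Case $y<K$.* If $w\ge P+2$, then $a=0$ and $y,z\ge1$, and $(a,y-1,z-1,b+1)$ is a better plan. So $w\le P+1$. By (2), $\kappa(w)=B+O(1)$, and therefore $w=\zeta+O(1)$. Also $Q-2B\le-(2\gamma-1)\zeta\le O(1)$. These estimates give $w^*=w+O(1)$.

*Case $y\ge K$ and $z<K$.* If $w\ge Q+2$, then $(a+1,y-2,z,b)$ is a better plan. So $w\le Q+1$. By (2), $b=B+O(1)$, and therefore $w=Q-2B+O(1)$. Since $w\ge0$, we get $\zeta\le O(1)$. Again $w^*=w+O(1)$. ∎

Let $s=\sum_v(\deg v-r)=2(a+b+w)-P-Q$ be the surplus degree of an equilibrium network. Lemma 2 gives
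$$\sigma=s+O(1)\quad(k\text{ even}),\qquad \sigma=s+2a+2b+O(1)\quad(k\text{ odd}). \tag{3}$$
Thus surplus links always provide slack, while internal links provide it only when $k$ is odd.

### C. A Lower Bound on Rewiring

Let $x$ be uniform in $\{0,1\}^N$, and let $x^i$ be $x$ with coordinate $i$ flipped. We read $x_i=1$ as saying that agent $i$ is present.

**Proposition 1.** Let $r\ge1$, and let $H(x)$ be a simple graph on a fixed finite set $V\supseteq[N]$ for each $x$. Put $\tau_v(x)=rx_v$ for $v\in[N]$, and let $\tau_v$ be a constant in $[0,r]$ for every other $v$. Suppose that
$$\sum_v\mathbb E\,|\deg_{H(x)}v-\tau_v(x)|\le D,\qquad D>0 .$$
Suppose also that either $r$ is odd, or all the $H(x)$ are bipartite with a common bipartition. Then, with $M=16r+5$,
$$\frac1N\sum_{i=1}^N\mathbb E\,|H(x)\triangle H(x^i)|\ \ge\ \frac{\ln\big(N/(8MD)\big)}{16\,(2+\ln M)} .$$

*Proof.* For each pair $e$ of vertices, let $f_e(x)$ be the indicator of $e\in H(x)$, and expand
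$$f_e=\sum_{T\subseteq[N]}\hat f_e(T)\prod_{i\in T}(2x_i-1).$$
Let $\partial_if$ be the value of $f$ at $x_i=1$ minus its value at $x_i=0$. Then
$$\mu_{ei}:=\mathbb E\,\partial_if_e=2\hat f_e(\{i\}),\qquad \operatorname{Var}\partial_if_e=4\sum_{T\ni i,\ |T|\ge2}\hat f_e(T)^2,$$
and
$$I:=\sum_i\mathbb E\,|H(x)\triangle H(x^i)|=4\sum_{e,T}|T|\,\hat f_e(T)^2 .$$

*Step 1: one scale.* Put $\varepsilon_v=\mathbb E|\deg v-\tau_v|$. Define $\psi(0)=\psi(1)=0$ and $\psi(j)=\min(j,M)$ for $j\ge2$. We claim that
$$N\le4M\sum_v\varepsilon_v+32\sum_{e,T}\psi(|T|)\,\hat f_e(T)^2. \tag{4}$$

Let $\rho_{ei}$ be an integer nearest to $\mu_{ei}$. The variable $Y=\partial_if_e-\rho_{ei}$ is integer-valued, so $\mathbb EY^2\ge|\mathbb EY|$. Since $|\mathbb EY|\le1/2$, this gives
$$\operatorname{Var}\partial_if_e\ge\tfrac12|\mu_{ei}-\rho_{ei}|. \tag{5}$$

For each $i$, some vertex $v$ satisfies
$$\sum_{e\ni v}\rho_{ei}\ne r\cdot\mathbf 1[v=i]. \tag{6}$$
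Indeed, the left sides sum over $v$ to an even number, and the right sides sum to $r$. This settles the case of odd $r$. In the bipartite case, sum with opposite signs on the two classes, which gives $0$ on the left and $\pm r$ on the right.

Assign each $i$ to one such $v$, and let $A_v$ be the set assigned to $v$. If $i\in A_v$ and $i\ne v$, then some $e\ni v$ has $\rho_{ei}\neq0$, so $|\hat f_e(\{i\})|\ge1/4$. By Parseval's identity,
$$|A_v|\le1+16\sum_{e\ni v}\mathbb Ef_e\le1+16(r+\varepsilon_v).$$
If $\varepsilon_v\ge1/4$, this is at most $4M\varepsilon_v$.

If $\varepsilon_v<1/4$, then $|A_v|\le M$. Moreover, for each $i\in A_v$,
$$\Big|\sum_{e\ni v}\mu_{ei}-r\cdot\mathbf 1[v=i]\Big|=|\mathbb E\,\partial_i(\deg v-\tau_v)|\le2\varepsilon_v<\tfrac12 .$$
Together with (6), this gives $\sum_{e\ni v}|\mu_{ei}-\rho_{ei}|\ge1/2$. By (5), $\sum_{e\ni v}\operatorname{Var}\partial_if_e\ge1/4$. Summing over $i\in A_v$ and using $|T\cap A_v|\le\min(|T|,M)$, we obtain
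$$|A_v|\le16\sum_{e\ni v}\sum_T\psi(|T|)\,\hat f_e(T)^2 .$$
Since $\sum_v|A_v|=N$, inequality (4) follows.

*Step 2: all scales.* Put each coordinate in a set $J$ independently with probability $p$, and fix the other coordinates uniformly at random. Inequality (4) applies to the restricted family, with $|J|$ in place of $N$. Given $J$, the expected square of the restricted coefficient at $T'\subseteq J$ is $\sum_{T:\,T\cap J=T'}\hat f_e(T)^2$.

If $X$ is binomial with parameters $j$ and $p$, then $\psi(X)\le\min\{X(X-1),X,M\}$, so $\mathbb E\psi(X)\le\min\{(jp)^2,jp,M\}$. Averaging (4) therefore gives
$$pN\le4MD+32\sum_{e,T}\min\{(p|T|)^2,\ p|T|,\ M\}\,\hat f_e(T)^2 .$$
Let $p_0=8MD/N$. We may assume $p_0<1$. For $p\ge p_0$, we have $4MD\le pN/2$. Integrate over $[p_0,1]$ against $dp/p^2$, using
$$\int_0^\infty\min\{(jp)^2,jp,M\}\,\frac{dp}{p^2}=j\,(2+\ln M).$$
The result is $\frac N2\ln(1/p_0)\le8(2+\ln M)\,I$. ∎

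*Proof of Theorem 1, part 2.* Fix $n_2$ agents of $U_2$ and $N=2n_1$ agents of $U_1$. Let $S(x)$ contain all of the former, and those of the latter with $x_i=1$. Call $x$ *typical* if $|\sum_i x_i-n_1|\le n^{2/3}$. By Hoeffding's inequality, $x$ is atypical with probability at most $2e^{-n^{1/3}}$.

Fix the seed. For typical $x$, let $H(x)$ be $G(S(x))$ if $k$ is even, and the set of its cross links if $k$ is odd. For atypical $x$, let $H(x)$ be empty. Set $\tau_v=r$ on layer 2.

For typical $x$, the total degree error is $s$ when $k$ is even, and at most $s+2a+2b$ when $k$ is odd. By (3), Proposition 1 applies with $D=O(\sigma+n^{2/3})$, where $\sigma$ is evaluated at $(n_1,n_2)$.

Now average over the seed. Pairs $x,x^i$ with an atypical member contribute $O(n^2e^{-n^{1/3}})$. Hence some pair of typical rosters satisfies
$$R(S,v)\ge\alpha\ln\frac{n}{\sigma+n^{2/3}}-O(1)\ge\frac\alpha3L(n_1,n_2)-O(1),$$
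where $\alpha=1/(16(2+\ln M))$. Also $R(S,v)\ge r$, because the links at $v$ disappear. Together these give $R(S,v)=\Omega(L)$. ∎

*Remark.* The parity obstruction does not need two layers. For fixed odd $r$, the same proof shows that any memoryless choice of $r$-edge-connected networks with Harary's minimum of $\lceil rn/2\rceil$ links has rewiring cost $\Omega(\log N)$ on a pool of $N$ agents.

## V. Design and Analysis of a Scalable Construction

### A. Building Blocks

Put $t=\lceil r/2\rceil$. A *block* is a secure $r$-regular graph with $t$ numbered, disjoint links, called *ports*, whose removal leaves it $t$-edge-connected. Each port has a tail and a head. We use three kinds of block.

- **Cycle block** (even $r$). Arrange at least $r+1$ agents of one layer cyclically by name, and join those at cyclic distance at most $t$. The ports pair off the first $r$ agents consecutively.
- **Clique block** (odd $r$). Join $r+1$ agents of one layer completely. The ports pair them off in order of name.
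- **Pair block.** Take $q\ge r$ disjoint pairs $(u_i,v_i)\in U_1\times U_2$ with $u_1<\dots<u_q$. Join $u_i$ to $v_i,\dots,v_{i+r-1}$, with indices modulo $q$. The ports are the links $u_iv_i$ for $i\le t$, with tails $u_i$.

Mader [12] proved that a finite connected vertex-transitive simple graph has edge-connectivity equal to its degree. So all three graphs are secure. For even $r$, removing the ports leaves edge-connectivity at least $r-t=t$. For odd $r$, the ports lie in a perfect matching whose removal leaves a connected vertex-transitive graph of degree $r-1\ge t$. Thus all three are blocks.

**Lemma 3 (Splicing).** Let $G_0$ be a secure network with any $t$ numbered, oriented links as ports. Let $G_1,\dots,G_\ell$ be blocks, disjoint from each other and from $G_0$. Delete all ports, and join the $j$th head of $G_i$ to the $j$th tail of $G_{i+1}$ for all $i$ and $j$, cyclically in $i$. The result is secure. If all tails lie in one layer, the total counts are unchanged.

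*Proof.* Assume $\ell\ge1$. The result is simple because the ports of a block are disjoint. The claim on counts holds because each head remains joined to an agent in the layer of the tails.

Consider a cut $Z$. A block that it splits contributes at least $t$ links, and $G_0$, if split, contributes at least $r-t$. So two split pieces suffice. If no piece is split, the cut contains two bundles of $t$ new links.

Suppose that exactly one piece $G_i$ is split. If the other pieces are not all on one side, a bundle supplies $t$ further links. Otherwise we may assume $Z\subset V(G_i)$. Degrees are unchanged and no link was added inside $Z$, so $d(Z)\ge d_{G_i}(Z)\ge r$. ∎

### B. Network Construction Algorithm Design

The seed has three independent parts:

- a uniformly random order of $U_1\times U_2$;
- an independent, uniformly random infinite binary label for each agent;
- for each agent, a uniformly random order of the other pool.

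Put $m=2+2r+4r^2$, and take $n_0\ge m+r$.

**Stage 1 (sizes).** Fix a lexicographically minimal plan for $(n_1,n_2)$, with counts $(a,b,w)$. Put
$$\nu=\lfloor w/r\rfloor,\qquad p_1=(\nu-n_2)^+,\qquad p_2=(\nu-n_1)^+ .$$
By (1), at most one $p_i$ is positive. Let $q=\min(\nu,n_1,n_2)-m$ if this is at least $r$, and let $q=0$ otherwise. Then $n_i-q-p_i\ge m$. Define
$$g_i=(r+1)\Big\lfloor\frac{(n_i-q-p_i-m-r)^+}{r+1}\Big\rfloor,\qquad m_i=n_i-q-p_i-g_i,$$
$$w_0=w-r(q+p_1+p_2),\qquad a_0=\Big\lceil\frac{(rm_1-w_0)^+}2\Big\rceil,\qquad b_0=\Big\lceil\frac{(rm_2-w_0)^+}2\Big\rceil .$$

We have $m\le m_i\le m+2r$, and $m_i\ge m+r$ if $g_i>0$. If $q>0$, then $rm\le w_0<rm+r$. If $q=0$, then $r\le w_0=w<r(m+r)$. So Lemma 1 with $\Delta=2r$ provides a secure *core* with sizes $m_1,m_2$ and counts $(a_0,b_0,w_0)$.

**Stage 2 (pairs).** Scan $U_1\times U_2$ in the seed order. Accept a pair if both its agents are present and unpaired, and stop after $q$ acceptances. If $q>0$, build the pair block. Let $X_i$ be the set of unpaired agents in layer $i$.

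**Stage 3 (internal links).** If $r$ is even and $g_i>0$, build a cycle block on the first $g_i$ agents of $X_i$ by name.

If $r$ is odd, use the labels to place the agents of $X_i$ in the binary tree. Start at a depth where they occupy distinct nodes, and work toward the root. A node that receives at least $r+1$ agents makes the first $r+1$ by name into a *group*. Every node passes its remaining agents, at most $r$, to its parent. List the groups by decreasing depth, and from left to right within a depth. Build clique blocks on the first $g_i/(r+1)$ groups.

**Stage 4 (assembly).** In layer $i$, exactly $m_i+p_i$ agents remain. Put the first $m_i$ by name in the core, and call the others *pendant*.

Start with the core. For $i=1,2$ in turn, take $t$ current links at a core agent of layer $i$ as ports, with that agent as their tail. Splice in all blocks whose tails lie in layer $i$, ordered by their least names. Finally, join each pendant agent to the first $r$ present agents in its order of the other pool.

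*Correctness.* The network is secure by Lemma 3, and because adding a vertex with $r$ neighbors preserves security. It has $w_0+r(q+p_1+p_2)=w$ cross links, and $a_0+rg_1/2$ links inside layer 1.

If $p_2>0$, then $g_1=0$, $m_1=m$ and $a_0=a=0$. If $p_2=0$, then
$$P-w=(rm_1-w_0)+rg_1,$$
where $rg_1$ is even and $rm_1>w_0$ whenever $g_1>0$. In both cases $a_0+rg_1/2=a(w)=a$. Layer 2 is symmetric. The network therefore has the counts of the chosen plan, and it is an exact equilibrium network.

### C. Scalability Analysis

We compare the constructions for $S$ and $S-v$. By Lemma 2, the numbers $w,q,p_i,g_i$ change by $O(1)$. Write $\bar n=\max(n_1,n_2)$.

**Lemma 4.** The sets $X_i$ change by $O(1)$ agents for every seed. The expected number of changed pairs is $O\big(\ln(2+n/(\bar n-q))\big)$.

*Proof.* Run the two scans side by side until the scan for $S$ has accepted $q$ pairs. Their sets of present unpaired agents always differ in exactly one agent, the *token*, which is initially $v$. A pair is accepted by just one scan only if it contains the token, and its other agent then becomes the token.

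The token thus alternates between the layers and between the scans. So the numbers of accepted pairs differ by at most one, and the sets of paired agents differ by at most two. Stopping the second scan at its own value of $q$ alters $O(1)$ further pairs. This proves the first claim.

Let $W$ be the larger of the two unpaired sets. It only shrinks, and no pair inside it has yet been scanned. Given the earlier acceptances, the next pair accepted by either scan is therefore uniform among the cross pairs inside $W$.

Fix a layer of size $\bar n$. Suppose that the token is in this layer and that $W$ contains $j$ of its agents. At the next acceptance, the token moves with probability $1/j$, and $j$ decreases by one in either case. As $j>\bar n-q$ throughout, the expected number of moves out of this layer is at most $\sum_{\bar n-q<j\le\bar n}1/j$. By alternation, the expected total is at most twice this sum plus one. ∎

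**Lemma 5.** Let $r$ be odd, and let $\ell$ be the smaller of the two values of $m_i+p_i$. The expected number of changed clique blocks in layer $i$ is $O(\ln(2+n/\ell))$.

*Proof.* Condition on Stage 2, which is independent of the labels. Put $h=\lfloor\log_2(\ell/r)\rfloor\ge0$. The nodes at depth $h$ pass on at most $r2^h\le\ell$ agents in total. So in both constructions, every group that is used has depth at least $h$.

The group at a node can change only if the node lies above one of the $O(1)$ agents in which the two sets $X_i$ differ, and above some other agent. The expected number of such nodes of depth at least $h$ is
$$O\Big(\sum_{j\ge h}\min(1,n2^{-j})\Big)=O(\ln(2+n/\ell)).$$
Taking initial segments of the two lists, with lengths that differ by $O(1)$, preserves this bound. ∎

*Proof of Theorem 1, part 1.* The definition of $q$ and (1) give
$$r(\bar n-q)\ge\tfrac12\big(|P-w|+|Q-w|\big),\qquad \bar n-q\ge m .$$
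Hence $\bar n-q=\Omega(1+\sigma)$ for either parity. By Lemma 4, $O(L)$ pairs change in expectation.

If $k$ is odd, each cycle block changes by $O(1)$ agents. If $k$ is even, then $\sigma=r(p_1+p_2)+O(1)$. When $\sigma$ exceeds a suitable constant, the smaller layer has no clique blocks in either construction, and the larger has $\ell=\Omega(\sigma)$. Otherwise $L=\Theta(\ln n)$. In both cases Lemma 5 shows that $O(L)$ clique blocks change in expectation.

In a cycle or pair block, links join only nearby items of a cyclic list. The same is true of the links between spliced blocks. So each changed agent, pair or clique alters $O(1)$ links, and the status of $O(1)$ pendant agents. The core and its ports account for $O(1)$ further links.

Finally, an agent that is pendant in both constructions changes a link only if $v$ is among its first $r$ choices. The expected number of such agents is at most $r\Lambda$. The total is $O(L)$. ∎

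**Proposition 2 (Deterministic Rule).** Let $|U_1|=|U_2|=N$ and fix $\delta>0$. On the admissible rosters with $w^*\le\min(P,Q)-\delta N$, there is a deterministic design rule with worst-case rewiring cost $O(1)$ for odd $k$ and $O(\log N)$ for even $k$. Here the constants also depend on $\delta$.

*Proof.* We may assume that $N$ is large. Then $p_1=p_2=0$ and $q\le\min(n_1,n_2)-\eta N$, where $\eta=\delta/(2r)$. Use distinct labels of length $\lceil\log_2N\rceil$ in each pool. A change of $O(1)$ agents in $X_i$ then alters $O(\log N)$ groups.

Given one subset of each pool, both of size at least $\eta N$, a random perfect matching between the pools has no pair joining them with probability at most $e^{-\eta^2N}$. There are at most $4^N$ choices of subsets. So some $\lceil2/\eta^2\rceil$ perfect matchings together join every such choice.

In Stage 2, scan only these matchings, one after another. A complete scan leaves fewer than $\eta N$ unpaired agents in some layer, so it accepts at least $q$ pairs. The token of Lemma 4 moves at most once per matching. Thus $O(1)$ pairs change, and the rest of the analysis is the same. ∎

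## VI. Case Studies

We take $\gamma=2$, as in the battlefield example of [1], and assume the hypotheses of Theorem 1. Put $\theta=1/(c_{2,1}Q)$. This is the follower's budget divided by the cost of giving each of its agents $r$ cross links.

### A. Impact of the Number of Attacks

Let $n_1=n_2$. For even $k$, we have $\sigma=0$ at all costs, so the rewiring cost is $\Theta(\log n)$.

For odd $k$ and $1/4\le\theta<1$, we have $w^*=(4\theta-1)Q/3$ and $\sigma=8(1-\theta)Q/3$. The cost is
$$\Theta\big(\log(2+\min\{n,1/(1-\theta)\})\big).$$
It is bounded while $\theta$ stays away from 1, and it is $\Theta(\log n)$ for $\theta>1$, where the leader builds nothing.

A stronger attacker can therefore make the network easier to maintain. Costs that give $\theta=0.9$ at $k=2$ give $\theta=0.675$ at $k=3$ and $\theta=0.54$ at $k=4$. The three rewiring costs are $\Theta(\log n)$, $\Theta(1)$ and $\Theta(\log n)$.

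### B. Impact of the Number of Agents

Let $n_1=2n_2$, let $k$ be even, and let $1<\theta<2$. Now $w^*=\theta Q$. The leader makes the follower build more cross links than layer 2 needs, and $\sigma=(\theta-1)Q$. For fixed $\theta$, the rewiring cost is $\Theta(1)$.

More generally, (3) shows that for even $k$ the rewiring cost is bounded exactly when the equilibrium has $\Omega(n)$ links beyond Harary's minimum.

### C. Impact of Memory

Suppose that $w\le\min(P,Q)$ before and after a departure, so that there are no pendant agents. Operators who remember the current pairs and blocks need only adjust $O(1)$ of them, because $q$ and $g_i$ change by $O(1)$. They reach an exact equilibrium with $O(1)$ rewiring for either parity. In this regime, the logarithm is due entirely to the absence of memory.

## VII. Conclusion

For fixed $k$, comparable layers and the stated cost ratios, the optimal memoryless rewiring cost of the two-layer game is $\Theta(\log(2+n/(1+\sigma)))$, in the sense of Theorem 1. Internal links reduce this cost when $k$ is odd, while only surplus links reduce it when $k$ is even. We have not determined the best dependence of the constants on $k$, or the optimal deterministic cost outside the range of Proposition 2.
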